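# What Does It Cost to End Poverty When Transfers Have Unknown Monotone Effects?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent estimates of the cost of ending extreme poverty assume that a transferred dollar raises its recipient's living standard by a dollar and does nothing else. We replace this with a monotonicity assumption that allows unknown saving, investment returns, shocks and positive spillovers. It requires that transfers reach a household through $m$ groups containing it, and that an old dollar is never worth more than $\rho$ new ones. We give a rule that asks one random household per period whether it is poor, and that competes with the counterfactual performance of every transfer path in a countable list fixed in advance. For the objective of spending plus priced poverty, its competitive ratio is arbitrarily close to $\rho m+1$, up to an additive term logarithmic in the path's prior weight. In the worst case over populations no planner attains a smaller ratio, even with complete poverty data and arbitrary experiments. When $\rho=m=1$ and some listed path ends poverty, the rule can end it asymptotically at no greater average cost.

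## 1 Introduction

Sahoo, Blumenstock, Niehaus, Selker and Wager (2026) estimate that targeted transfers of \$211 billion a year would bring extreme poverty down to 1% in 34 countries. Their calculation respects a basic limit on what governments know: living standards are observed only in a small survey. Like earlier work on optimal targeting (Glewwe, 1992), it takes the *effect* of a transfer as known. A household with consumption $Y$ that receives $t$ is counted as having $Y+t$.

Sahoo et al. regard this convention as conservative, and they discuss what it leaves out. Recipients save and invest, with very different returns (Haushofer et al., 2025). Some escape poverty only after a large enough grant (Balboni et al., 2022). Their spending raises their neighbors' incomes (Egger et al., 2022), and the set of poor households keeps changing. A planner who understood all this might end poverty far more cheaply, and one who ignored it might miss the target. Sahoo et al. name dynamic transfer policies as a direction for future work. How much must a planner pay for not knowing what transfers do?

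**Learning from Who Remains Poor.** We answer this under one assumption, stated in Section 2. Each household belongs to $m$ groups, for example itself and its village. Its poverty is monotone in the money those groups have received, and a dollar received earlier is worth at most $\rho$ dollars received later. Returns and multipliers may be arbitrarily large and heterogeneous, and effects may last forever. We assume no stationarity or smoothness. We do exclude harmful spillovers, delayed effects, anticipation and unbounded compounding.

The effects of transfers are not identified in this model, but our rule never needs to estimate them. It keeps a list of candidate transfer paths and records how far its payments have fallen behind each one. It pays a weighted quantile of these arrears and updates the weights from one yes/no interview per period.

Write $B$ for cumulative spending and $M$ for cumulative poverty. For any chosen $\mu>0$, Theorem 3 shows that with high probability, at all horizons and for all listed paths $\pi$,
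$$\max\{B,\ \mu M\}\ \le\ \rho m\,B(\pi)+\mu M(\pi),$$
up to a factor arbitrarily close to one and an additive term logarithmic in the prior weight of $\pi$. Here $M(\pi)$ is the poverty that would have occurred had $\pi$ been followed from the start. The planner may also be unsure of $\rho$ and the groups, provided a correct choice is on the list.

**The Price of Unknown Effects.** Suppose a listed path holds average poverty to 0.5% on a given budget. With $\mu$ set from these two numbers and enough periods, the rule holds it to about 1% for about $2\rho m$ times that budget (Corollary 4). For the objective $B+\lambda M$, the rule's competitive ratio approaches $\rho m+1$.

Theorem 5 shows that this ratio is optimal in the worst case, for every $\rho$ and $m$. The lower bound holds for planners who see all poverty rates and may randomize, and it allows any additive term sublinear in the benchmark's spending. The logarithmic additive term is also necessary, even when transfers act exactly as Sahoo et al. assume (Proposition 7). Graduation after a single large payment can be accommodated at five times the spending (Proposition 8).

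**Related Work.** Policy learning usually identifies effects from experimental or unconfounded variation (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). Viviano (2025) allows network interference, and Wang et al. (2026) learn under sparse linear interference without carryover. Our assumption is instead a dynamic version of monotone treatment response (Manski, 1997, 2013), which gives only one-sided information about counterfactuals.

Comparison with a counterfactual trajectory is the policy regret of Arora, Dekel and Tewari (2012), who show that it can be linear under unbounded memory. Kumar, Dean and Kleinberg (2023) obtain positive results for convex losses with finite effective memory. Emek et al. (2020) and Xu (2026) chase benchmark trajectories that can be simulated from known dynamics. With unknown dynamics, Li et al. (2023) obtain regret polynomial in the number of candidate controllers under stability conditions. Lugosi, Markakis and Neu (2017) and Zuo (2026) exploit ordered feedback without memory. In our setting trajectories cannot be simulated and memory need not fade. Vanishing regret is then impossible, and we determine the best ratio.

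Our tools have clear antecedents. Balancing two costs to get a factor of two is the ski-rental idea (Karlin et al., 1988), used for inventory control with known dynamics by Levi et al. (2007). Arrears follow the queueing recursion of Lindley (1952). The weights are those of Littlestone and Warmuth (1994), and controlling two losses at once follows Blackwell (1956) and Helmbold, Littlestone and Long (2000). To our knowledge, the new elements are the charging argument that makes these tools work under unknown dynamics and spillovers, and the matching multi-scale lower bound.

## 2 Transfers with Unknown Effects

A *registry* is a finite set $\mathcal X$ of cells with population shares $f(x)>0$ summing to one. A cell may be a value of the observable characteristics or a single household. A *transfer path* $t$ pays $t_s(x)\ge0$ per head to cell $x$ in period $s=1,2,\dots$. For $R\subseteq\mathcal X$, write
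$$t_s(R)=\sum_{x\in R}f(x)t_s(x),\qquad t_{u:s}(R)=\sum_{v=u}^s t_v(R).$$

An *economy* is a collection of measurable functions $p_s(x;t)\in[0,1]$ that depend on $t$ only through $t_1,\dots,t_s$. The value $p_s(x;t)$ is the poverty rate of cell $x$ in period $s$ under path $t$. Shocks are part of these functions, and we condition on them if they are random. Cumulative spending and poverty are
$$B_T(t)=\sum_{s\le T}\sum_x f(x)t_s(x),\qquad M_T(t)=\sum_{s\le T}\sum_x f(x)p_s(x;t).$$

**Definition 1 (Structure).** A structure $S=(\rho;\mathcal P_1,\dots,\mathcal P_m)$ consists of a number $\rho\ge1$ and $m\ge1$ partitions of $\mathcal X$. Let $R_\ell(x)$ be the block of $\mathcal P_\ell$ containing $x$, and let $\kappa=\rho m$. A path $t$ *covers* a path $\pi$ at $(x,s)$ if
$$t_{u:s}(R_\ell(x))\ \ge\ \rho\,\pi_{u:s}(R_\ell(x))\qquad\text{for all }\ell\le m\text{ and }u\le s.$$

**Assumption 1 (Monotone Effects).** The economy is *$S$-monotone*: $p_s(x;t)\le p_s(x;\pi)$ whenever $t$ covers $\pi$ at $(x,s)$.

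The assumption says that arrears can be made up. A household is no poorer under $t$ than under $\pi$ once each of its groups has received $\rho$ times as much over every stretch of time ending today. It says nothing about other pairs of paths.

**Example 1 (Mechanical Effects).** With poverty line $c$, the model of Sahoo et al. is $p_s(x;t)=\mathbb P[Y+t_s(x)<c\mid X=x]$. It satisfies Assumption 1 with $\rho=m=1$ and $\mathcal P_1$ the partition into cells.

**Example 2 (Saving, Investment and Local Multipliers).** Each household in cell $x$ holds finitely many stocks, such as cash, livestock or business capital. Each stock starts at a fixed level and evolves as
$$w_s=\varphi_s(w_{s-1})+\sum_{\ell=1}^m\chi_\ell\,t_s(R_\ell(x)).$$
Here $\chi_\ell\ge0$, and $\varphi_s$ is nondecreasing and $L_s$-Lipschitz, with $L_uL_{u+1}\cdots L_s\le\rho$ for all $u\le s$. Consumption in period $s$ is a nondecreasing function of the current stocks, and this function may change with $s$. All of these objects may differ across households, and $\varphi_s$ and $\chi_\ell$ may differ across stocks.

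**Lemma 1.** *Every economy in Example 2 is $S$-monotone.*

The maps $\varphi_s$ include income shocks, saving behavior and depreciation. The return to capital is unrestricted as long as it is consumed. The parameter $\rho$ bounds only how much a dollar can grow through reinvestment.

### 2.1 Balanced Policies

We begin with a population result. The observed outcomes of any program bound the performance of every other program.

**Theorem 2.** *Under Assumption 1, for all paths $t,\pi$, all $\mu>0$ and all $T$,*
$$\sum_{s\le T}\sum_x f(x)\min\{t_s(x),\ \mu p_s(x;t)\}\ \le\ \kappa B_T(\pi)+\mu M_T(\pi).\tag{1}$$
*In particular, if $t$ is balanced, meaning that $t_s(x)=\mu p_s(x;t)$ for all $x$ and $s$, then*
$$B_T(t)=\mu M_T(t)\le\kappa B_T(\pi)+\mu M_T(\pi).$$
*A balanced path exists if each $p_s(x;t)$ is continuous in $t_s$.*

A balanced program spends $\mu$ in each cell for every person there who is still poor. It competes with all paths, including one chosen with full knowledge of the economy. However, finding it requires the current poverty rates before the current transfers are paid. We next dispense with that information.

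## 3 Learning from Poverty Surveys

### 3.1 Data and Hypotheses

In period $s$ the planner pays $t_s$ and then interviews one household. Its cell $X_s$ is drawn from $f$ independently of the past. Its answer $Z_s\in\{0,1\}$ has mean $p_s(X_s;t)$ given $X_s$ and the past. The proofs only need $Z_s\in[0,1]$, so they also apply to bounded indices such as the poverty gap index.

A *hypothesis* $h=(\pi,S)$ pairs a benchmark path with a structure. It is *valid* if the economy is $S$-monotone. The planner fixes a countable list $\mathcal H$ of hypotheses, with weights $\nu(h)>0$ summing to one, and need not know which are valid. For example, consider a targeting formula with $d$ coefficients, each on a grid of $G$ values. With one structure and uniform weights, $\log(1/\nu(h))=d\log G$.

### 3.2 Guarantee

The *arrears rule* is specified in Appendix A. Each hypothesis tells the planner how much a cell must receive today for that benchmark to be covered there. The rule pays a weighted quantile of these amounts, capped at $\mu$.

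A hypothesis loses weight when money is spent that it asked for. It also loses weight when a household whose claim was met in full turns out to be poor. The first loss is bounded by the benchmark's spending and the second by its counterfactual poverty, and the planner observes both losses.

**Theorem 3.** *Fix $\mu>0$, $0<\eta\le1/10$ and $0<\delta<1$, and let $t$ be the path paid by the arrears rule. With probability at least $1-\delta$, simultaneously for all $T$ and all valid $h=(\pi,S)\in\mathcal H$,*
$$\max\{B_T(t),\ \mu M_T(t)\}\le(1+7\eta)\left[\kappa B_T(\pi)+\mu M_T(\pi)+\frac{3\mu}{\eta}\log\frac{6}{\delta\,\nu(h)}\right],\tag{2}$$
*where $\kappa=\rho m$ is that of $S$. For fixed $T$ and valid $h$, the bound also holds in expectation, with the logarithm replaced by $1+\log(6/\nu(h))$.*

Given $\nu(h)$, the additive term does not depend on the horizon, the number of cells, the size of the multipliers, or how long effects last. The rule never randomizes transfers.

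**Corollary 4.** *Suppose a valid $h=(\pi,S)\in\mathcal H$ has $B_T(\pi)\le bT$ and $M_T(\pi)\le\varepsilon T$, where $b,\varepsilon>0$. Run the rule with $\mu=\gamma\kappa b/\varepsilon$ for some $\gamma>0$. If*
$$T\ \ge\ \frac{3}{\eta^2\varepsilon}\log\frac{6}{\delta\,\nu(h)},$$
*then with probability at least $1-\delta$,*
$$\frac{B_T(t)}{T}\le(1+9\eta)(1+\gamma)\,\kappa b,\qquad \frac{M_T(t)}{T}\le(1+9\eta)\Big(1+\frac1\gamma\Big)\varepsilon .$$

The choice $\gamma=1$ gives the comparison in the introduction. If a valid benchmark ends poverty entirely at average cost $b$, take $\mu=\sqrt T$ and $\eta=T^{-1/4}$ in (2). Average spending is then at most $\kappa b+o(1)$, and average poverty is $O(T^{-1/2})$.

## 4 The Price of Unknown Effects

### 4.1 A Matching Lower Bound

We now give the planner much more information. A *fully informed planner* knows $S$, observes $p_s(x;t)$ for every cell after each period, and may randomize. Such a planner can run any experiment on the cells.

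We also use a simple benchmark class. A *grant* is a path that pays whole-number amounts in period 1 and nothing afterwards. An *overhead* is a nondecreasing function $g:\mathbb R_+\to\mathbb R_+$ with $g(b)/b\to0$ as $b\to\infty$. Given a price of poverty $\lambda>0$ and weights $\alpha,\beta>0$, consider the guarantee
$$\mathbb E[\alpha B_T(t)+\beta\lambda M_T(t)]\le B_T(\pi)+\lambda M_T(\pi)+g(B_T(\pi))\quad\text{for all }T\text{ and all grants }\pi.\tag{3}$$

**Theorem 5.** *Fix $\rho\ge1$, $m\ge1$ and $\alpha,\beta,\lambda>0$, and let $\kappa=\rho m$.*

*(a) If $\kappa\alpha+\beta<1$, then for every registry and every structure $S$ with these parameters, the arrears rule with suitable inputs satisfies (3), for one overhead $g$, in all $S$-monotone economies.*

*(b) If $\kappa\alpha+\beta>1$, there is a registry with $m$ nested partitions on which no fully informed planner satisfies (3) in all economies of Example 2, whatever the overhead $g$.*

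Taking $\alpha=\beta=1/K$ identifies the best competitive ratio $K$.

**Corollary 6.** *For the objective $B+\lambda M$, against grants and up to an overhead, the infimum of the competitive ratios attainable for all registries and structures with parameters $\rho,m$ is $\rho m+1$. It is the same for a planner with one interview per period and for a fully informed planner.*

The spending factor $\kappa$ is also optimal on its own. Suppose a planner had, in expectation and up to overheads, $B\le\kappa'B(\pi)+KM(\pi)$ and $M\le K(B(\pi)+M(\pi))$, with $\kappa'<\kappa$ and $K$ independent of the registry. Adding a small multiple of the second inequality to the first would give (3) with $\kappa\alpha>1$. Letting $\rho\to\infty$ shows that some restriction on timing is needed: knowing only that money never hurts yields no finite ratio uniformly over registries.

The lower bound has a simple economic source. One well-placed dollar can protect a district, then a village in that district, then a household in that village. A planner who discovers these needs one after another pays for each separately. That planner also cannot tell whether a spell of poverty is about to end or whether one more dollar would cure it.

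The logarithmic term in (2) is needed even without dynamics or spillovers.

**Proposition 7.** *Fix $K\ge1$, $\lambda>0$ and an integer $n\ge1$. There are a registry and a list of $2^n$ constant paths with the following property. If a planner using one interview per period satisfies*
$$\mathbb E[B_T(t)+\lambda M_T(t)]\le K\,[B_T(\pi)+\lambda M_T(\pi)]+A$$
*for all $T$, all listed $\pi$ and all economies of Example 1, then $A\ge\lambda n/(32K)$. This holds even if interviews reveal pre-transfer consumption.*

### 4.2 Variations and Extensions

**Graduation.** A household that cannot save may need one large payment to buy an indivisible asset. Small payments then cannot make up the arrears, and Assumption 1 fails. Say that an economy is *$S$-monotone with graduation* if $\mathcal P_1$ is the partition into cells and $p_s(x;t)\le p_s(x;\pi)$ whenever $t$ covers $\pi$ at $(x,s)$ and
$$\max_{u\le s}t_u(x)\ge\max_{u\le s}\pi_u(x).$$
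This includes Example 2, with $\mathcal P_1$ the cells, when each household also leaves poverty for good after any single payment above its own unknown threshold.

**Proposition 8.** *Let $t^+$ be the path paid by the arrears rule with the top-ups of Appendix A.2. Call a hypothesis valid if the economy is $S$-monotone with graduation. Then Theorem 3 holds with $\max\{B_T(t^+)/5,\ \mu M_T(t^+)\}$ on the left of (2).*

We do not claim that the factor five is optimal.

## 5 Discussion & Implications

A feasible program gives an upper bound on the cost of reducing poverty. Our results give lower bounds as well. Under Assumption 1, inequality (1) applies to any program whose transfers and cell poverty rates are recorded. Since $B_T(t)$ is observed, (2) gives a lower confidence bound on $\kappa B_T(\pi)+\mu M_T(\pi)$ for all valid hypotheses at all dates.

The results also show which kinds of ignorance are expensive. Heterogeneous returns, precautionary saving and volatile incomes are all consistent with $\kappa=1$. The worst-case price rises with compounding and with the number of levels at which spillovers operate. It does not rise with the size of the spillovers.

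There are several limitations. The guarantees are cumulative. They impose neither a fixed budget in each period nor the weak equity studied by Sahoo et al. Corollary 4 needs many periods, while Assumption 1 needs transfers to take effect within a period, so an extension to delayed effects would matter in practice. The running time grows with the length of the list, which is exponential in the number of coefficients of a general formula. Finally, the lower bound uses nonstationary economies with long memory. In a stable economy, experiments may do better.

## A Algorithms

### A.1 The Arrears Rule

Fix an ordering of the cells. Given a hypothesis $h=(\pi,S)$ and a path $t$, define the *arrears* of each block $R$ of each partition by
$$a^h_0(R)=0,\qquad a^h_s(R)=\big(a^h_{s-1}(R)+\rho\pi_s(R)-t_s(R)\big)_+ .$$
The *claim* of cell $x$ is what remains due to its groups after the earlier cells have been paid:
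$$d^h_s(x)=\frac1{f(x)}\max_{\ell\le m}\Big(a^h_{s-1}(R_\ell(x))+\rho\pi_s(R_\ell(x))-\sum_{x'\in R_\ell(x),\ x'<x}f(x')t_s(x')\Big)_+ .$$

Write $B_s=B_s(t)$ and $\widehat M_s=Z_1+\dots+Z_s$, and start with scores $C_0(h)=0$. In period $s$:

1. Define a distribution $Q_s$ on $\mathcal H$ and a level $\theta_s\in(0,1)$ by
$$Q_s(h)\propto\nu(h)(1-2\eta)^{C_{s-1}(h)/2},\qquad \theta_s=\frac{(1+\eta)^{B_{s-1}/\mu}}{(1+\eta)^{B_{s-1}/\mu}+(1+\eta)^{\widehat M_{s-1}}}.$$

2. For each cell $x$ in order, pay $t_s(x)=\min\{\mu,q_s(x)\}$, where
$$q_s(x)=\min\big\{\tau\ge0:\ Q_s\{h:d^h_s(x)>\tau\}\le\theta_s\big\}.$$

3. Observe $(X_s,Z_s)$ and set $C_s(h)=C_{s-1}(h)+z_s(h)$, where
$$z_s(h)=\frac1\mu\sum_x f(x)\min\{t_s(x),d^h_s(x)\}+Z_s\,\mathbb 1\{d^h_s(X_s)\le t_s(X_s)\}.$$

The minimum in step 2 exists because the tail probability is right-continuous and tends to zero. Note that $z_s(h)\in[0,2]$.

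### A.2 Top-Ups for Graduation

Let $E_s(x)=\sum_{u\le s}t_u(x)$, where $t$ denotes the payments of the arrears rule. Whenever $E_s(x)$ exceeds the largest top-up previously paid to $x$ (initially zero), pay $x$ a top-up of $2E_s(x)$ in period $s$, before the interview. Top-ups are not counted in the arrears, the scores, $E_s$ or $B_s$.

## B Proofs

### B.1 An Additional Lemma

**Lemma 9.** *For every hypothesis $h=(\pi,S)$ and every path $t$:*

*(i) If $t_s(x)\ge d^h_s(x)$, then $t$ covers $\pi$ at $(x,s)$.*

*(ii) For all $T$, $\ \sum_{s\le T}\sum_x f(x)\min\{t_s(x),d^h_s(x)\}\le\kappa B_T(\pi)$.*

*Proof.* We drop the superscript $h$. By induction on $s$,
$$a_s(R)=\max_{u\le s}\big(\rho\pi_{u:s}(R)-t_{u:s}(R)\big)_+ .$$
If $t_s(x)\ge d_s(x)$, then $t_s(R)\ge a_{s-1}(R)+\rho\pi_s(R)$ for each $R=R_\ell(x)$. So $a_s(R)=0$ for these blocks, which gives (i).

For (ii), fix a block $R$ and put $D=a_{s-1}(R)+\rho\pi_s(R)$. For $x\in R$, let $y_x=\sum_{x'\in R,\,x'<x}f(x')t_s(x')$. Then
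$$\min\{f(x)t_s(x),(D-y_x)_+\}=\min\{y_x+f(x)t_s(x),D\}-\min\{y_x,D\}.\tag{4}$$
The sum of (4) over $x\in R$ telescopes to
$$\min\{t_s(R),D\}=a_{s-1}(R)+\rho\pi_s(R)-a_s(R).$$
Summing over $s\le T$ gives at most $\rho\pi_{1:T}(R)$. Summing over all blocks of all $m$ partitions gives at most $\rho mB_T(\pi)$.

Finally, $f(x)\min\{t_s(x),d_s(x)\}$ is the largest of the $m$ quantities (4) for $R=R_1(x),\dots,R_m(x)$, so it is at most their sum. ∎

### B.2 Proof of Lemma 1

Suppose $t$ covers $\pi$ at $(x,s)$, and fix one stock of one household in $x$. Let $w_u,w'_u$ be its values under $t$ and $\pi$. Let $e_u=\sum_\ell\chi_\ell t_u(R_\ell(x))$, and define $e'_u$ likewise from $\pi$. Covering gives $\sum_{v=u}^se_v\ge\rho\sum_{v=u}^se'_v$ for all $u\le s$.

Choose $r_v\in[0,L_v]$ with $\varphi_v(w_{v-1})-\varphi_v(w'_{v-1})=r_v(w_{v-1}-w'_{v-1})$. Then
$$w_s-w'_s=\sum_{u\le s}k_u(e_u-e'_u),\qquad k_u=r_{u+1}\cdots r_s .$$
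For $v\le u$ we have $k_v\le\rho k_u$. Hence $\bar k_u=\max_{v\le u}k_v$ satisfies $k_u\le\bar k_u\le\rho k_u$. Since $\bar k$ is nonnegative and nondecreasing, it is a nonnegative combination of indicators of the windows $\{u,\dots,s\}$. Therefore
$$\sum_u k_ue_u\ \ge\ \frac1\rho\sum_u\bar k_ue_u\ \ge\ \sum_u\bar k_ue'_u\ \ge\ \sum_u k_ue'_u .$$
So every stock, and hence consumption, is at least as large under $t$. ∎

### B.3 Proof of Theorem 2

Take $h=(\pi,S)$. If $t_s(x)\ge d^h_s(x)$, Lemma 9(i) and Assumption 1 give $p_s(x;t)\le p_s(x;\pi)$. Otherwise $t_s(x)=\min\{t_s(x),d^h_s(x)\}$. In both cases
$$\min\{t_s(x),\mu p_s(x;t)\}\le\min\{t_s(x),d^h_s(x)\}+\mu p_s(x;\pi).$$
Summing and applying Lemma 9(ii) proves (1).

For existence, suppose $t_1,\dots,t_{s-1}$ have been chosen. The map $t_s\mapsto\mu p_s(\cdot\,;t)$ sends $[0,\mu]^{\mathcal X}$ continuously into itself, so it has a fixed point by Brouwer's theorem. ∎

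### B.4 Proof of Theorem 3

Let $\mathcal F_s$ be generated by the first $s$ interviews. The quantities $Q_s,\theta_s,t_s,d^h_s$ and $p_s(\cdot\,;t)$ are $\mathcal F_{s-1}$-measurable. We use Ville's (1939) inequality: a nonnegative supermartingale starting at one ever exceeds $1/\epsilon$ with probability at most $\epsilon$. We also use the convexity bound $b^z\le1+(b-1)z$ for $b>0$ and $z\in[0,1]$, and the bounds $\eta/(1+\eta)\le\log(1+\eta)\le\eta$.

**One cell.** Fix $s$ and $x$, and drop them from the notation. We claim that for every $p\in[0,1]$,
$$\sum_hQ(h)\Big[\frac{\min\{t,d^h\}}\mu+p\,\mathbb 1\{d^h\le t\}\Big]\ \ge\ \theta\,\frac t\mu+(1-\theta)p .\tag{5}$$
Suppose first that $t=q$. Then $Q\{d^h>\tau\}>\theta$ for all $0\le\tau<t$, so
$$\sum_hQ(h)\min\{t,d^h\}=\int_0^tQ\{d^h>\tau\}\,d\tau\ge\theta t.$$
Also $Q\{d^h\le t\}\ge1-\theta$, and (5) follows.

Otherwise $t=\mu<q$, and $r=Q\{d^h>\mu\}$ exceeds $\theta$. The left side of (5) is at least $r+(1-r)p$, which is at least $\theta+(1-\theta)p$ because $p\le1$.

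Put $y_s=(B_s-B_{s-1})/\mu\in[0,1]$. Averaging (5) over $x$ with $p=p_s(x;t)$ gives
$$\mathbb E\Big[\theta_sy_s+(1-\theta_s)Z_s-\sum_hQ_s(h)z_s(h)\ \Big|\ \mathcal F_{s-1}\Big]\le0.\tag{6}$$

**The potential.** Define
$$\Phi_s=\frac{(1+\eta)^{B_s/\mu}+(1+\eta)^{\widehat M_s}}2\ \sum_h\nu(h)(1-2\eta)^{C_s(h)/2}.$$
Then $\Phi_0=1$, and the convexity bound gives
$$\frac{\Phi_s}{\Phi_{s-1}}\le\Big(1+\eta\big[\theta_sy_s+(1-\theta_s)Z_s\big]\Big)\Big(1-\eta\sum_hQ_s(h)z_s(h)\Big).$$
The cross term in this product is nonpositive, so $\Phi$ is a supermartingale by (6). With probability at least $1-\delta/3$ it never exceeds $3/\delta$.

Write $\Lambda=\log(6/(\delta\nu(h)))$. Keep only the term $h$ of the sum, take logarithms, and use $-\frac12\log(1-2\eta)\le\eta/(1-2\eta)$. For all $T$ and $h$ this gives
$$\max\{B_T/\mu,\ \widehat M_T\}\le(1+\eta)\Big[\frac{C_T(h)}{1-2\eta}+\frac\Lambda\eta\Big].\tag{7}$$

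**The score of a valid hypothesis.** Let $N^h_T=\sum_{s\le T}Z_s\mathbb 1\{d^h_s(X_s)\le t_s(X_s)\}$. By Lemma 9(ii), $C_T(h)\le\kappa B_T(\pi)/\mu+N^h_T$.

If $h$ is valid, Lemma 9(i) shows that the $s$-th increment of $N^h$ has conditional mean at most $\sum_xf(x)p_s(x;\pi)$. This is the only use of validity. It follows that $(1+\eta)^{N^h_T}e^{-\eta M_T(\pi)}$ is a supermartingale. Apply Ville's inequality with $\epsilon=\delta\nu(h)/3$ and take a union bound. With probability at least $1-\delta/3$, for all $T$ and all valid $h$,
$$C_T(h)\le(1+\eta)\Big[J+\frac\Lambda\eta\Big],\qquad J=\frac{\kappa B_T(\pi)}\mu+M_T(\pi).\tag{8}$$

**From answers to poverty.** Since $(1+\eta)^{-Z_s}\le1-\eta Z_s/(1+\eta)$, the process $(1+\eta)^{-\widehat M_T}\exp\{\eta M_T(t)/(1+\eta)\}$ is a supermartingale. With probability at least $1-\delta/3$, for all $T$,
$$M_T(t)\le(1+\eta)\Big[\widehat M_T+\frac{\log(3/\delta)}\eta\Big].\tag{9}$$

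**Conclusion.** Combining (7), (8) and (9) gives
$$\max\{B_T/\mu,\ M_T(t)\}\le\frac{(1+\eta)^3}{1-2\eta}\Big[J+\frac{3\Lambda}\eta\Big].$$
The leading factor is at most $1+7\eta$ when $\eta\le1/10$, which proves (2). The rule does not depend on $\delta$, so integrating the tail bound gives the statement in expectation. ∎

### B.5 Proof of Corollary 4

By the condition on $T$, the additive term in (2) is at most $\eta\mu\varepsilon T=\eta\gamma\kappa bT$. The bracket is therefore at most $(1+\eta)(1+\gamma)\kappa bT$. Now use $(1+7\eta)(1+\eta)\le1+9\eta$, and divide by $T$ and by $\mu T$ respectively. ∎

### B.6 Proof of Theorem 5

#### B.6.1 Part (a)

List all grants, each paired with $S$, with weights
$$\nu(\pi)=\prod_x\frac1{(\pi_1(x)+1)(\pi_1(x)+2)}.$$
These sum to one, and $\log(1/\nu(\pi))\le2|\mathcal X|\log\big(2+B_T(\pi)/\min_xf(x)\big)$, which is an overhead. Take $\mu=\kappa\lambda$, so that
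$$\alpha B_T+\beta\lambda M_T\le(\alpha+\beta/\kappa)\max\{B_T,\mu M_T\}.$$
Choose $\eta\le1/10$ with $(1+7\eta)(\kappa\alpha+\beta)\le1$, and apply Theorem 3 in expectation. ∎

#### B.6.2 Part (b)

Following Yao (1977), we draw the economy at random. Fix $\xi>0$ such that
$$(1+\xi)^2\Big(\frac1{\kappa\alpha+\beta}+\xi\Big)<1.\tag{10}$$

**Registry.** Let $\mathcal X=\{1,\dots,k\}^m$ with equal shares. A *level-$\ell$ region* is the set of cells with given first $m+1-\ell$ coordinates. These regions form $\mathcal P_\ell$, and we write $f_\ell$ for their common population share. For $s\ge2$, the *balance* of a region is $D_s(R)=\rho t_1(R)+t_{2:s}(R)$.

**Spells.** A *level-$\ell$ spell* has a level-$\ell$ region $R$, a scale $\sigma_\ell$, and independent standard exponential marks $U,V$. It lasts $\lceil\sigma_\ell V/(\beta\lambda f_\ell)\rceil$ periods and has threshold $\sigma_\ell U/\alpha$. In each period of the spell, everyone in $R$ is poor if $D_s(R)$ is below the threshold. There is no other poverty.

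This is an economy of Example 2. Each household has $m$ stocks, starting at zero, and the $\ell$-th receives $t_s(R_\ell(x))$. We take $\varphi_2(w)=\rho w$ and $\varphi_s(w)=w$ otherwise. Consumption is $0$ or $c$ according to the rule just given.

**The tree of spells.** Call a spell *cheap* if $U/(\kappa\alpha)\le V/\beta$. Put $\bar U=\mathbb E[U\mathbb 1\{\text{cheap}\}]$ and $\bar V=\mathbb E[V\mathbb 1\{\text{not cheap}\}]$. Then
$$\frac{\bar U}{\kappa\alpha}+\frac{\bar V}\beta=\mathbb E\min\Big\{\frac U{\kappa\alpha},\frac V\beta\Big\}=\frac1{\kappa\alpha+\beta}.\tag{11}$$

Start with one spell of level $m$. A spell of level $\ell\ge2$ has
$$n_\ell=\mathbb 1\{\text{cheap}\}\min\{\lfloor N_\ell U\rfloor,N_\ell^2\}$$
children of level $\ell-1$, with fresh independent marks. The positive integers $N_2,\dots,N_m$ are chosen below. Given $\sigma_1>0$, set $\sigma_\ell=\sigma_{\ell-1}\mathbb E[n_\ell]$. Then
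$$\sigma_\ell\cdot\mathbb E[\text{number of level-}\ell\text{ spells}]=\sigma_m\qquad\text{for every }\ell.\tag{12}$$

The total number of spells is at most a constant $\bar n$ that depends only on $N_2,\dots,N_m$. Choose $k>\bar n$ with $\rho\bar n/(k-\bar n)\le\xi$.

The spells run one after another in depth-first order, starting in period 2. The region of a spell is uniform among the regions of its level that lie inside its parent's region and were not used by an earlier sibling. For the root, it is uniform among the $k$ regions of level $m$. The whole tree is drawn independently of the planner.

Define the *need* of a spell recursively. It is $W=0$ if the spell is not cheap. Otherwise $W$ is the larger of the spell's threshold and the sum of its children's needs. The next two lemmas are proved in Appendix C.

**Lemma 10.** *The integers $N_2,\dots,N_m$ can be chosen, independently of $\sigma_1$ and $k$, so that $\mathbb E[W_{\rm root}]\le(\bar U/\alpha+\xi)\sigma_m$.*

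**Lemma 11.** *For a level-$\ell$ spell in region $R$, let $\tau$ be its first period in which $R$ is not poor, or its last period if there is none. Let*
$$G=\alpha D_\tau(R)+\beta\lambda f_\ell\cdot(\text{number of periods of the spell in which }R\text{ is poor}).$$
*Conditional on the planner's random seed, the marks and regions of all earlier spells, and $R$, the mean of $G$ is at least $\sigma_\ell$.*

**The benchmark's cost.** The regions of a spell's children are disjoint subsets of its own region. By induction up the tree, a total of $W_{\rm root}/\rho$ can therefore be placed in period 1 so that the region of each spell receives at least $W/\rho$. Round the per-head amounts up to whole numbers, which adds at most 1 to spending. This defines a grant $\pi$ under which no cheap spell causes poverty.

A level-$\ell$ spell that is not cheap adds at most $\sigma_\ell V/\beta+\lambda$ to $\lambda M_\infty(\pi)$. By Lemma 10, (12) and (11),
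$$\begin{aligned}\mathbb E[B_\infty(\pi)+\lambda M_\infty(\pi)]&\le\Big(\frac{\bar U}\alpha+\xi\Big)\frac{\sigma_m}\rho+1+\frac{m\sigma_m\bar V}\beta+\lambda\bar n\\&\le m\sigma_m\Big(\frac1{\kappa\alpha+\beta}+\xi\Big)+1+\lambda\bar n.\end{aligned}\tag{13}$$

**The planner's cost.** The marks of earlier spells determine whether a $j$-th spell exists and what its level is. Lemma 11 and (12) therefore give $\mathbb E\sum_jG_j\ge m\sigma_m$.

The balance $D_{\tau_j}(R_j)$ is at most all spending during spell $j$, plus $\rho$ times the amount paid to $R_j$ before that spell. The spells are disjoint in time, so the first terms sum to at most $B_\infty(t)$.

Given the seed and the earlier spells, the payments made before spell $j$ are fixed, while $R_j$ is uniform on at least $k-\bar n$ disjoint regions. So each second term has expectation at most $\rho\,\mathbb E[B_\infty(t)]/(k-\bar n)$. There are at most $\bar n$ of them. By the choice of $k$,
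$$m\sigma_m\le(1+\xi)\,\mathbb E[\alpha B_\infty(t)+\beta\lambda M_\infty(t)].\tag{14}$$

**Conclusion.** Suppose (3) holds in all these economies. There is a constant $g_\xi$ with $g(b)\le\xi b+g_\xi$ for all $b$. Apply (3) in each realized economy with its grant $\pi$, let $T\to\infty$ by monotone convergence, and average over economies. Together with (13) and (14), this gives
$$m\sigma_m\le(1+\xi)^2\Big(\frac1{\kappa\alpha+\beta}+\xi\Big)m\sigma_m+(1+\xi)^2(1+\lambda\bar n)+(1+\xi)g_\xi .$$
The registry and $\bar n$ do not depend on $\sigma_1$, and $\sigma_m$ is proportional to $\sigma_1$. Letting $\sigma_1\to\infty$ contradicts (10). ∎

### B.7 Proof of Proposition 7

Take $n$ cells of equal size, and let $\gamma=1/(4K)$. Choose an integer $j\ge1$ such that $D=\lambda\gamma q\le c$, where $q=1/(2j)$. Put $T=nj$. List the $2^n$ paths that pay $D$ in every period to a fixed subset of cells.

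Make each cell *needy* independently with probability $\gamma$. In a needy cell, a fraction $q$ of households has pre-transfer consumption $c-D$. All other households have $c$. The path that pays exactly the needy cells leaves nobody poor and has expected cost $\gamma DT$.

Generate each interview from a uniform cell and an independent coin with success probability $q$. The respondent has consumption $c-D$ exactly when the cell is needy and the coin succeeds.

Fix $x$ and $s\le T$. With probability at least $1-Tq/n=1/2$, no earlier interview drew both cell $x$ and a successful coin. Condition on all randomness except the status of $x$. On this event, $t_s(x)$ does not depend on that status. Either $t_s(x)\ge D$, or the conditional mean of $\lambda p_s(x;t)$ is $\lambda\gamma q=D$.

Hence $\mathbb E[B_T(t)+\lambda M_T(t)]\ge DT/2$, and
$$A\ \ge\ \frac{DT}2-K\gamma DT=\frac{DT}4=\frac{\lambda n}{32K}.\qquad∎$$

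### B.8 Proof of Proposition 8

Each top-up to $x$ is more than twice the previous one, and the last one through period $T$ is at most $2E_T(x)$. The top-ups therefore total at most $4E_T(x)$, so $B_T(t^+)\le5B_T(t)$.

By construction, the largest top-up to $x$ through period $s$ is at least $E_s(x)$. Suppose $t$ covers $\pi$ at $(x,s)$. Then $t^+$ does too. Since $\mathcal P_1$ is the partition into cells,
$$\max_{u\le s}t^+_u(x)\ \ge\ E_s(x)\ \ge\ \sum_{u\le s}\pi_u(x)\ \ge\ \max_{u\le s}\pi_u(x).$$
Hence $p_s(x;t^+)\le p_s(x;\pi)$ for a valid hypothesis. This is the only consequence of validity used in Appendix B.4, so that proof applies with $p_s(x;t^+)$ in place of $p_s(x;t)$. ∎

## C Technical Proofs

### C.1 Proof of Lemma 10

Let $\omega_\ell=W/\sigma_\ell$ for a level-$\ell$ spell. Its law does not depend on $\sigma_1$ or $k$. Write $\bar\omega_\ell$ for its mean and $U'=U\mathbb 1\{\text{cheap}\}$. Then $\omega_1=U'/\alpha$, and for $\ell\ge2$,
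$$\omega_\ell=\max\Big\{\frac{U'}\alpha,\ H\Big\},\qquad H=\frac1{\mathbb E[n_\ell]}\sum_{i=1}^{n_\ell}\omega^{(i)}_{\ell-1}.$$
Here the $\omega^{(i)}_{\ell-1}$ are independent copies of $\omega_{\ell-1}$, independent of $(U,V)$. In particular $\bar\omega_1=\bar U/\alpha$, and $\bar U/\alpha\le\bar\omega_\ell<\infty$ for all $\ell$.

Fix $N_2,\dots,N_{\ell-1}$ and let $N_\ell\to\infty$. Then $n_\ell/N_\ell\to U'$ almost surely, and $\mathbb E[n_\ell]/N_\ell\to\bar U$ by dominated convergence. By the strong law of large numbers, $H\to U'\bar\omega_{\ell-1}/\bar U$ almost surely.

Both $H$ and its limit are nonnegative with mean $\bar\omega_{\ell-1}$. By Scheffé's lemma the convergence holds in $L^1$. The limit is at least $U'/\alpha$, so $\bar\omega_\ell\to\bar\omega_{\ell-1}$. Choose $N_2,\dots,N_m$ in turn so that $\bar\omega_\ell\le\bar\omega_{\ell-1}+\xi/m$. ∎

### C.2 Proof of Lemma 11

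Write $\sigma=\sigma_\ell$ and $\zeta=\beta\lambda f_\ell/\sigma$, so that the spell lasts $\lceil V/\zeta\rceil$ periods. Under the conditioning, the start date and all earlier observations are fixed, and $U,V$ are independent standard exponentials.

While $R$ stays poor, the planner's observations are also fixed. Let $\Delta_n$ be the balance of $R$ in the $n$-th period of the spell along the history in which $R$ was poor in the first $n-1$ periods. Put $\Delta_0=0$. These numbers are nonrandom and nondecreasing.

Let $A_n$ be the event that the spell reaches its $n$-th period and $R$ was poor in the first $n-1$. Let $A'_n$ be the event that $R$ is also poor in the $n$-th. Then
$$\mathbb P(A_n)=e^{-\alpha\Delta_{n-1}/\sigma-(n-1)\zeta},\qquad\mathbb P(A'_n)=e^{-\alpha\Delta_n/\sigma-(n-1)\zeta},$$
and
$$G=\sum_{n\ge1}\big[\alpha(\Delta_n-\Delta_{n-1})\mathbb 1_{A_n}+\sigma\zeta\,\mathbb 1_{A'_n}\big].$$
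Applying $z\ge1-e^{-z}$ to each term gives
$$\mathbb E[G]\ \ge\ \sigma\sum_{n\ge1}\Big(\big[\mathbb P(A_n)-\mathbb P(A'_n)\big]+\big[\mathbb P(A'_n)-\mathbb P(A_{n+1})\big]\Big)=\sigma,$$
because $\mathbb P(A_1)=1$ and $\mathbb P(A_n)\to0$. ∎
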